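# A One-Step Proof of the Interval-based Prediction Uncertainty Bound for Learning with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When each missing entry of a training set is known only to lie in an interval, every way of filling in the entries yields its own trained model. Hanada, Takada, Sakuma and Takeuchi showed that, for a convex loss and a strongly convex penalty, all these models lie in one explicit ball. Their proof uses strong duality and a quadratic growth lemma derived from first-order optimality. Strong duality is known to be avoidable, but the growth lemma remains in the shortest earlier arguments that we know. In this paper, we give a proof that uses neither. We move a point outside the ball slightly toward the center, and one convexity inequality shows that this lowers the objective for every filled-in training set at once. The proof rests only on the definitions of strong convexity and of the convex conjugate, and it gives the same ball under fewer assumptions. An example shows that the radius cannot be reduced.

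## 1 Introduction

This paper concerns linear prediction models trained on data with missing values. Imputing one value for each missing entry produces one model, but it does not tell us how much the predictions depend on the imputed values.

The *Interval-based Prediction Uncertainty Bounding (IPUB)* method of Hanada et al. [1] answers this question when an interval is given for each missing entry. The method trains once, on an arbitrary imputation, and obtains a parameter vector $w'$. It then computes a number $\Delta$ that bounds a duality gap over all imputations. The main theorem [1, Theorem 1] states that, for a $\lambda$-strongly convex penalty, the model trained on any imputation lies within distance $\sqrt{2\Delta/\lambda}$ of $w'$. Bounds on predictions follow at once.

In this paper, we give a simpler proof of that theorem. Earlier proofs analyze the objective at its unknown minimizer. We instead take an arbitrary point outside the ball and write down a better point.

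### 1.1 Related works and our contributions

Balls whose radius is given by a duality gap come from safe screening. They were introduced for dual solutions by Fercoq, Gramfort and Salmon [2], and generalized by Ndiaye et al. [3]. Primal versions appear in [4], and applications to modified training data in [5, 6]. Tran et al. [7] obtain a smaller ball with a different center by a longer argument. We know three routes to the theorem of [1].

* **Route A** is the proof in [1]. First-order optimality gives quadratic growth of the objective around its minimizer. Strong duality and a dual optimizer, for every imputation, then bound the minimum value.
* **Route B** is the proof of [3, Theorem 6], transferred to the primal problem. It is the simplest published argument that we know. It obtains quadratic growth in the same way, but needs only weak duality.
* **Route C** modifies Route B by using the folklore derivation of quadratic growth, which divides the chord inequality of strong convexity by the step length and passes to the limit.

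For nonsmooth problems such as the SVM, Routes A and B contain an implicit step. The first-order form of strong convexity must hold for the particular subgradient of the whole objective that certifies optimality. This is supplied by the subdifferential sum rule, or by the equivalence of the different forms of strong convexity (see [8, Theorems 5.24 and 5.25]).

Our contribution is a proof that needs none of the ingredients in Table 1. It also shows that each point outside the ball is beaten by a single point that does not depend on the imputation.

**Table 1.** What each proof needs beyond strong convexity and weak duality.

| Ingredient | A | B | C | This paper |
|---|---|---|---|---|
| Strong duality and dual optimizers | yes | no | no | no |
| First-order optimality condition | yes | yes | no | no |
| Sum rule or passage to a limit | yes | yes | yes | no |
| Quadratic growth as an intermediate result | yes | yes | yes | no |

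The underlying ideas are classical. Excluding the points outside a ball by convexity along segments to its center is the device of Hjort and Pollard [9, Lemma 2]. A radial step that lowers a whole family of smooth strongly convex functions is used, with a gradient-based radius, in [10, Lemma C.3]. Our proof is closest to Route C, which starts from the same chord inequality. The difference is that we insert the dual bound into that inequality immediately, so that one finite step replaces the limit and the growth lemma. The saving over Route C is modest, as that route is already short.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The $i$-th row and the $j$-th column of a matrix $X$ are $x_{i\cdot}$ and $x_{\cdot j}$, both regarded as column vectors. The convex conjugate of a real-valued function $\phi$ is $\phi^*(v)=\sup_u\{u^\top v-\phi(u)\}\in(-\infty,+\infty]$.

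## 2 Problem Setup and Technical Preliminaries

This section recalls the setting of [1] and the two definitions on which the proof rests.

### 2.1 Problem Setup

There are $n$ instances with $d$ features and known outputs $y_1,\dots,y_n$. Let $\mathcal M\subseteq[n]\times[d]$ be the set of missing positions, and let $M=|\mathcal M|$. The possible input matrices form the box

$$
\mathcal B=\{X\in\mathbb R^{n\times d}\mid \underline x_{ij}\le x_{ij}\le\overline x_{ij}\ \text{for all } i,j\},
$$

where $\underline x_{ij}\le\overline x_{ij}$ are real numbers, equal when $(i,j)\notin\mathcal M$.

Let $\ell_i=\ell(y_i,\cdot):\mathbb R\to\mathbb R$ be convex losses, and let $\rho:\mathbb R^d\to\mathbb R$ be a convex penalty. Training on $X$ means minimizing

$$
P_X(w)=\frac1n\sum_{i\in[n]}\ell_i(w^\top x_{i\cdot})+\rho(w).
$$

The set to be enclosed is

$$
\mathcal W^*=\{w\in\mathbb R^d\mid w \text{ minimizes } P_X \text{ for some } X\in\mathcal B\}.
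$$

The prediction of a model $w$ at a test input $x$ is $g(w^\top x)$, where $g$ is non-decreasing.

### 2.2 Technical Preliminaries for Convex Analysis

The dual objective is defined for $\alpha\in\mathbb R^n$ by

$$
D_X(\alpha)=-\frac1n\sum_{i\in[n]}\ell_i^*(-\alpha_i)-\rho^*\Bigl(\frac1nX^\top\alpha\Bigr)\in[-\infty,+\infty).
$$

**Definition 1.** Let $\lambda>0$. The penalty $\rho$ is *$\lambda$-strongly convex* if

$$
\rho(su+(1-s)v)\le s\rho(u)+(1-s)\rho(v)-s(1-s)\frac\lambda2\|u-v\|^2 \tag{1}
$$

for all $u,v\in\mathbb R^d$ and $s\in(0,1)$. It is *decomposable* if $\rho(w)=\sum_{j\in[d]}\rho_j(w_j)$ for convex functions $\rho_j:\mathbb R\to\mathbb R$.

In [1], strong convexity is expressed with subgradients. Appendix B checks that this form implies (1), so every penalty allowed there is covered.

## 3 Main Results

We follow the two steps of the IPUB method. Step 1 encloses $\mathcal W^*$ in a ball, and Step 2 turns the ball into prediction intervals. The proofs are given in Appendix A.

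### 3.1 Step 1

For $w'\in\mathbb R^d$ and $\alpha'\in\mathbb R^n$, put

$$
\Delta=\sup_{X\in\mathcal B}P_X(w')-\inf_{X\in\mathcal B}D_X(\alpha'),
\qquad
\mathcal W=\Bigl\{w\in\mathbb R^d \Bigm| \frac\lambda2\|w-w'\|^2\le\Delta\Bigr\}. \tag{2}
$$

We will see that $\Delta\ge0$. Thus $\mathcal W$ is the ball with center $w'$ and radius $\sqrt{2\Delta/\lambda}$, or all of $\mathbb R^d$ if $\Delta=+\infty$.

**Theorem 1.** *Let $\rho$ be $\lambda$-strongly convex, and let $w'$ and $\alpha'$ be arbitrary. For every $w\notin\mathcal W$ there is a point $z$ such that $P_X(z)<P_X(w)$ for all $X\in\mathcal B$. In particular, $\mathcal W\supseteq\mathcal W^*$.*

Theorem 1 of [1] is this inclusion in the case where $\rho$ is also decomposable and $w',\alpha'$ are the primal and dual solutions for some $X'\in\mathcal B$.

The idea is to move a fraction $1-s$ of the way from $w$ to $w'$. Over this step, the chord joining the two objective values rises by at most $(1-s)\Delta$. By strong convexity, the objective lies at least $s(1-s)\frac\lambda2\|w-w'\|^2$ below the chord. If $w\notin\mathcal W$, some $s<1$ makes the second quantity larger than the first.

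For completeness, we also include the formula for $\Delta$ from [1, Theorem 2]. It plays no part in the proof of Theorem 1. Fix $X'\in\mathcal B$ and define

$$
\begin{aligned}
p_i^+&=w'^\top x'_{i\cdot}+\sum_{j:(i,j)\in\mathcal M}\max\{w'_j(\underline x_{ij}-x'_{ij}),\ w'_j(\overline x_{ij}-x'_{ij})\},\\
q_j^+&=\alpha'^\top x'_{\cdot j}+\sum_{i:(i,j)\in\mathcal M}\max\{\alpha'_i(\underline x_{ij}-x'_{ij}),\ \alpha'_i(\overline x_{ij}-x'_{ij})\}.
\end{aligned}
$$

Define $p_i^-$ and $q_j^-$ likewise, with $\min$ in place of $\max$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and of columns that contain a missing entry.

**Theorem 2** ([1]). *Let $\rho$ be $\lambda$-strongly convex and decomposable. Let $w'$ minimize $P_{X'}$, and let $\alpha'$ maximize $D_{X'}$. Then the supremum and the infimum in (2) are attained, and*

$$
\begin{aligned}
\Delta={}&\frac1n\sum_{i\in\mathcal I}\Bigl[\max\{\ell_i(p_i^-),\ell_i(p_i^+)\}-\ell_i(w'^\top x'_{i\cdot})\Bigr]\\
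&+\sum_{j\in\mathcal J}\Bigl[\max\{\rho_j^*(q_j^-/n),\rho_j^*(q_j^+/n)\}-\rho_j^*(\alpha'^\top x'_{\cdot j}/n)\Bigr].
\end{aligned} \tag{3}
$$

*Given $X'w'$, $X'^\top\alpha'$ and the lists of missing positions by row and by column, computing (3) takes $O(M)$ arithmetic operations and function evaluations.*

### 3.2 Step 2

The prediction bounds of [1] come from the range of a linear function on $\mathcal W$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\Delta<\infty$. For all $w\in\mathcal W^*$ and $x\in\mathbb R^d$,*

$$
g\bigl(w'^\top x-\|x\|\sqrt{2\Delta/\lambda}\bigr)\le g(w^\top x)\le g\bigl(w'^\top x+\|x\|\sqrt{2\Delta/\lambda}\bigr).
$$

*The two bounds are the minimum and the maximum of $g(w^\top x)$ over $w\in\mathcal W$.*

## 4 Example

We check the tightness of the argument on an SVM that can be solved by hand.

### 4.1 Settings

Let $n=d=\lambda=1$, $\ell_1(t)=\max\{0,1-t\}$ and $\rho(w)=w^2/2$. The only training input $x$ is missing and lies in $[-1/2,1/2]$. Then

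$$
P_x(w)=\max\{0,1-xw\}+\frac{w^2}2,\qquad D_x(\alpha)=\alpha-\frac{x^2\alpha^2}2\quad(0\le\alpha\le1),
$$

and $D_x(\alpha)=-\infty$ for other $\alpha$. Imputing $x'=0$ gives $w'=0$ and $\alpha'=1$. Hence $\Delta=1/8$ and $\mathcal W=[-1/2,1/2]$.

### 4.2 Results

**The radius is exact.** We have $P_x(w)\ge1-x^2/2+(w-x)^2/2$, with equality at $w=x$. So $x$ is the unique minimizer of $P_x$, and $\mathcal W^*=\mathcal W$.

**The step must depend on the point.** For $x=1/2$, $0<w\le2$ and $0<s<1$,

$$
P_x(sw)-P_x(w)=\tfrac12(1-s)\,w\,[1-(1+s)w].
$$

This is negative only if $w>1/(1+s)$, a threshold larger than $1/2$. Therefore the proof cannot be shortened by fixing $s$ in advance, for example by always taking the midpoint.

## 5 Conclusion

We proved the main theorem of [1] by improving each point outside the ball with one step toward the center. The argument treats smooth and nonsmooth problems alike and needs no optimality condition or duality theorem. Since it never uses the shape of $\mathcal B$, it also applies to any other nonempty set of candidate input matrices.

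## Appendix

## A Proofs

**Proof of Theorem 1.** For any $X$ and $w$, the definition of the conjugate gives

$$
\ell_i(w^\top x_{i\cdot})\ge-\alpha'_i\,w^\top x_{i\cdot}-\ell_i^*(-\alpha'_i),
\qquad
\rho(w)\ge\tfrac1n\alpha'^\top Xw-\rho^*\bigl(\tfrac1nX^\top\alpha'\bigr).
$$

Averaging the first inequality over $i$ and adding the second yields weak duality, $P_X(w)\ge D_X(\alpha')$. In particular, $\Delta\ge0$.

Now let $w\notin\mathcal W$, so that $c:=\frac\lambda2\|w-w'\|^2>\Delta$. Choose $s$ with $\Delta/c<s<1$, and put $z=sw+(1-s)w'$. Since the losses are convex, (1) also holds with $P_X$ in place of $\rho$. Hence, for every $X\in\mathcal B$,

$$
\frac{P_X(z)-P_X(w)}{1-s}
\le P_X(w')-P_X(w)-sc
\le P_X(w')-D_X(\alpha')-sc
\le\Delta-sc<0 .
$$

Thus $w$ minimizes no $P_X$ with $X\in\mathcal B$. ∎

**Proof of Theorem 2.** We use the endpoint argument of [1]. As $X$ ranges over $\mathcal B$, its rows vary independently, and $w'^\top x_{i\cdot}$ ranges over $[p_i^-,p_i^+]$. A convex function on a compact interval is largest at an endpoint. Hence $P_X(w')$ attains its maximum, and $\max_XP_X(w')-P_{X'}(w')$ equals the first line on the right of (3).

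The columns also vary independently, and $\alpha'^\top x_{\cdot j}$ ranges over $[q_j^-,q_j^+]$. Decomposability gives $\rho^*(v)=\sum_j\rho_j^*(v_j)$, and each $\rho_j^*$ is convex. Hence, provided that $D_{X'}(\alpha')$ is finite, $D_X(\alpha')$ attains its minimum and $D_{X'}(\alpha')-\min_XD_X(\alpha')$ equals the second line.

It remains to see that $D_{X'}(\alpha')=P_{X'}(w')$, which also gives this finiteness. Fenchel's duality theorem [11, Corollary 31.2.1] states that, for convex functions $F:\mathbb R^n\to\mathbb R$ and $\rho:\mathbb R^d\to\mathbb R$ and a matrix $A\in\mathbb R^{n\times d}$,

$$
\inf_w\{F(Aw)+\rho(w)\}=\max_\beta\{-F^*(-\beta)-\rho^*(A^\top\beta)\}.
$$

Taking $F(u)=\frac1n\sum_i\ell_i(u_i)$, $A=X'$ and $\beta=\alpha/n$ gives the equality. Adding the two differences above proves (3).

Finally, each missing position $(i,j)$ contributes one term to each of $p_i^\pm$ and $q_j^\pm$, and $|\mathcal I|,|\mathcal J|\le M$. The cost is therefore $O(M)$. ∎

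**Proof of Corollary 1.** Put $R=\sqrt{2\Delta/\lambda}$. For $w\in\mathcal W$, the Cauchy–Schwarz inequality gives $|(w-w')^\top x|\le R\|x\|$. The two extremes are attained at $w=w'\pm Rx/\|x\|$ if $x\ne0$, and at $w=w'$ if $x=0$. Both claims follow because $g$ is non-decreasing and $\mathcal W^*\subseteq\mathcal W$. ∎

## B The subgradient form of strong convexity

The hypothesis in [1] is that at each $z\in\mathbb R^d$ there is a subgradient $h$ of $\rho$ with

$$
\rho(a)\ge\rho(z)+h^\top(a-z)+\frac\lambda2\|a-z\|^2\qquad\text{for all } a\in\mathbb R^d. \tag{4}
$$

(Definition 1 of [1] prints the subgradient at $a$ rather than at $z$. This is a misprint, and (4) is the form used in the proofs there.)

To deduce (1), take $z=su+(1-s)v$ and apply (4) at $a=u$ and at $a=v$:

$$
\begin{aligned}
\rho(u)&\ge\rho(z)+(1-s)\,h^\top(u-v)+\tfrac\lambda2(1-s)^2\|u-v\|^2,\\
\rho(v)&\ge\rho(z)-s\,h^\top(u-v)+\tfrac\lambda2s^2\|u-v\|^2 .
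\end{aligned}
$$

Add these with weights $s$ and $1-s$. The terms in $h$ cancel, and $s(1-s)^2+(1-s)s^2=s(1-s)$, which gives (1). ∎
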